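# A self-adaptive method for variational inequalities with optimal complexity in the local condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear rates for the variational inequality $VI(C,F)$ in a real Hilbert space are usually expressed through the quotient of a Lipschitz constant and a strong monotonicity coefficient, although these two numbers may come from different parts of the space. We show that this quotient can be replaced by the local condition number $\kappa=\sup_x L(x)/\eta(x)$, in which both are measured at the same point.

We assume that $F$ is defined and strictly monotone on the whole space, that a solution exists, and that $\kappa$ is finite on a sufficiently large ball. The operator need not be Lipschitz continuous or strongly monotone on that ball. We give a self-adaptive method that uses no constant of $F$ and comes within distance $\varepsilon$ of the solution after $O(\kappa\log(4R/\varepsilon))$ evaluations of $F$. Here $R$ is the larger of the initial error and an arbitrary trial radius $s_0\ge\varepsilon$. Each evaluation is accompanied by one linear minimization or projection over the intersection of $C$ with a ball. In infinite dimension this order is optimal among deterministic methods. The proof rests on a new three-point inequality for operators with bounded local condition number.

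**MSC:** 47J20; 47H05; 65K15; 90C60

**Keywords:** Variational inequalities; Self-adaptive methods; Local condition number; Oracle complexity

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. Given $F:\mathcal H\to\mathcal H$, the variational inequality $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

See [3] for its history and applications. The classical theory of linear convergence assumes that, for some constants $\eta,L>0$ and all $x,y$,

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Fx-Fy\|\le L\|x-y\|.\tag{1.2}$$

The gradient projection method then reaches accuracy $\varepsilon$ with $O((L/\eta)^2\log(1/\varepsilon))$ evaluations of $F$. Methods of extragradient type [10] need $O((L/\eta)\log(1/\varepsilon))$ evaluations [16], and this order is optimal [23].

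He, Liu and Gibali [8] removed the need to know $\eta$ and $L$ from the gradient projection method. Their step size is $\eta_n/L_n^2$, where $\eta_n$ and $L_n$ are the worst secant estimates of the two constants observed so far. They proved strong convergence for strongly monotone operators that are Lipschitz continuous only on bounded sets. Many adaptive and backtracking methods are now available for Lipschitz or locally Lipschitz monotone operators [12, 14, 17, 19, 20], and there is a developed theory for operators whose Lipschitz constant grows with $\|Fx\|$ [2, 6, 18, 22]. The rates obtained there under strong monotonicity compare a Lipschitz or growth constant, valid on a whole region, with one coefficient $\eta$ for that region.

The purpose of a self-adaptive step, however, is to follow the operator from place to place. It should not matter that $F$ is steep at one point and flat at another. For differentiable $F$, one would like the speed to depend only on the *local condition number*

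$$\kappa=\sup_x\frac{\|F'(x)\|}{\eta(x)},\qquad\eta(x)=\inf_{\|v\|=1}\langle F'(x)v,v\rangle.\tag{1.3}$$

Definition 2.2 gives a version without derivatives. We always have $\kappa\le L/\eta$, and the difference can be arbitrarily large. For example, let $A$ be linear and satisfy (1.2), and let

$$Fx=Ax+b+\sum_{j=1}^m c_j\|x-a_j\|^{\alpha_j-1}(x-a_j),\qquad c_j,\alpha_j>0.\tag{1.4}$$

Then $\kappa\le\max_j\max\{L/\eta,\alpha_j,1/\alpha_j\}$, regardless of the number, weights and centers of the nonlinear terms. Yet $F$ is not Lipschitz continuous if some $\alpha_j>1$, and it is not even locally Lipschitz continuous if some $\alpha_j<1$.

Known arguments do not give a complexity linear in $\kappa$. The usual analysis of an extragradient step at $x$ compares the Lipschitz constant near $x$ with the monotonicity coefficient along the whole segment from $x$ to $x^*$. This quotient is not bounded in terms of $\kappa$ (Example 2). Another approach uses the angle condition

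$$\langle Fx-Fy,x-y\rangle\ge\delta\|Fx-Fy\|\,\|x-y\|,\tag{1.5}$$

which holds with $\delta=1/\kappa$. It defines the $\delta$-monotone operators, whose geometry was studied by Kovalev [11]. For $C=\mathcal H$, with $\delta$ and a bound on the initial error known, the normalized steps of Shor [21] and Goffin [5] then need $O(\kappa^2\log(1/\varepsilon))$ evaluations. The square cannot be removed by using (1.5) alone (Proposition 4.8).

We prove that the order $\kappa\log(1/\varepsilon)$ is nevertheless attainable, with constraints and without knowing $\kappa$. Let $F$ be strictly monotone on $\mathcal H$ and let (1.1) have a solution $x^*$. Our algorithm takes any $x_0\in C$ and $s_0>0$. Put $R=\max\{s_0,\|x_0-x^*\|\}$, and suppose that the local condition number is at most $\kappa$ on the ball of radius $36R$ about $x_0$. Then, for every $\varepsilon\in(0,R]$, the iterates reach and keep accuracy $\varepsilon$ after

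$$O\Big(\kappa\log\frac{4R}{\varepsilon}+\kappa\log\frac{4R}{s_0}\Big)\tag{1.6}$$

evaluations of $F$, with an absolute constant (Theorem 4.5). In terms of evaluations, these problems are therefore no harder than those satisfying (1.2) with $L/\eta=\kappa$. To our knowledge, such a bound was not available even for $C=\mathcal H$ with $\kappa$ known. Unlike [8], we evaluate $F$ outside $C$.

The main new tool is Theorem 3.2. At distance $r$ from the solution, it controls the change of $F$ over a step of length about $r/\sqrt\kappa$, however steep $F$ may be on smaller scales. Such a step decreases the squared error by about $r^2/\kappa$.

Section 2 collects definitions and standard facts. Section 3 proves the three-point inequality. Section 4 presents the algorithm, its analysis and the matching lower bound. Section 5 contains two examples, and Sect. 6 concludes.

## 2 Preliminaries

We use the following notation.

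- (i) $S(x,r)$ is the closed ball with center $x$ and radius $r$.
- (ii) $q(x,y)=\langle Fx-Fy,x-y\rangle$.
- (iii) $P_D$ is the metric projection onto a nonempty closed convex set $D$.

The projection satisfies

$$\langle x-P_Dx,u-P_Dx\rangle\le0,\quad\forall u\in D.\tag{2.1}$$

The operator $F$ is *strictly monotone* if $q(x,y)>0$ whenever $x\ne y$. A variational inequality with such an operator has at most one solution. By convexity, a solution $p$ of $VI(C\cap S(a,r),F)$ with $\|p-a\|<r$ also solves $VI(C,F)$.

**Lemma 2.1** ([1]) *Let $D$ be nonempty, bounded, closed and convex. If $F$ is monotone on $D$ and continuous on each segment in $D$, then $VI(D,F)$ has a solution.*

The next definition replaces the constant $\eta$ in (1.2) by the mean of a function along a segment.

**Definition 2.2** Let $U\subseteq\mathcal H$ be convex and let $\kappa\ge1$. We call $F$ *locally $\kappa$-conditioned on $U$* if there is a Borel function $\eta:U\to[0,\infty)$ such that, for all distinct $x,y\in U$, the number

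$$\eta[x,y]=\int_0^1\eta(x+t(y-x))\,dt$$

is positive and finite, and

$$q(x,y)\ge\eta[x,y]\,\|x-y\|^2,\tag{2.2}$$

$$\|Fx-Fy\|\le\kappa\,\eta[x,y]\,\|x-y\|.\tag{2.3}$$

Such an operator is strictly monotone on $U$ and satisfies (1.5) there with $\delta=1/\kappa$. Applying (2.3) to subsegments shows that it is continuous on each segment in $U$.

**Lemma 2.3** *In each of the following cases, $F$ is locally $\kappa$-conditioned on $U$.*

- (i) *$F$ satisfies (1.2) on $U$ and $\kappa=L/\eta$.*
- (ii) *$F$ is continuous, it is continuously differentiable outside a finite set $E$, and $0<\|F'(x)\|\le\kappa\eta(x)$ on $U\setminus E$, with $\eta(x)$ as in (1.3).*
- (iii) *$F$ is a constant vector plus a finite positive linear combination of operators that are locally $\kappa$-conditioned on $U$.*

*Proof* For (i), take a constant function. For (iii), take the same linear combination of the functions $\eta$.

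For (ii), put $\eta=0$ on $E$. Integration of $F'$ along a segment from $x$ to $y$ that misses $E$ and has unit direction $e$ gives

$$\langle Fy-Fx,e\rangle\ge\int_{[x,y]}\eta,\qquad\|Fy-Fx\|\le\kappa\int_{[x,y]}\eta,$$

where the integrals are taken with respect to length. By continuity and monotone convergence, the endpoints may also belong to $E$. The general case follows by adding over subsegments. $\square$

## 3 A three-point inequality

Inequality (2.2) bounds the mean of $\eta$ on one segment. We first show that a comparable bound holds on average over a fan of segments with opening of order $1/\sqrt\kappa$.

We use an elementary identity. If $F0=0$ and $z=tx+\xi v$ with $t,\xi\in\mathbb R$, then expanding the inner products gives

$$(1-t)q(z,0)+t\,q(z,x)=t(1-t)q(x,0)+\xi\langle Fz-tFx,v\rangle.\tag{3.1}$$

**Lemma 3.1** *Let $r=\|x\|>0$, let $F$ be locally $\kappa$-conditioned on $S(0,r)$, and let $F0=0$. If $\|v\|\le r/(4\sqrt\kappa)$, then*

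$$\int_{-1}^1\int_0^{1/2}(1-|\beta|)\,\eta\big(t(x+\beta v)\big)\,dt\,d\beta\le\frac{32}{3}\,\frac{q(x,0)}{r^2}.\tag{3.2}$$

*Proof* For $|\beta|\le1$ put

$$h_0(\beta)=\int_0^{1/2}\eta(tx+t\beta v)\,dt,\qquad h_1(\beta)=\int_0^{1/2}\eta((1-t)x+t\beta v)\,dt,$$

and let $I_j=\int_{-1}^1(1-|\beta|)h_j(\beta)\,d\beta$. We have to bound $I_0$.

First, both $I_j$ are finite. With $m_\beta=(x+\beta v)/2$ we have $2h_0(\beta)=\eta[0,m_\beta]$ and $2h_1(\beta)=\eta[x,m_\beta]$. The points $m_\beta$ form a segment, on which $F$ is bounded, and they have distance at least $3r/8$ from $0$ and from $x$. Hence $h_0$ and $h_1$ are bounded by (2.2).

Second, consider the rhombus

$$\Omega=\{(t,\xi):0<t<1,\ |\xi|<\min\{t,1-t\}\}.$$

For $(t,\xi)\in\Omega$, the point $z=tx+\xi v$ lies in $S(0,r)$ and satisfies $\|z\|\ge\frac34tr$ and $\|z-x\|\ge\frac34(1-t)r$. By (2.2), the left side of (3.1) is at least $\frac9{16}r^2\phi(t,\xi)$, where

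$$\phi(t,\xi)=(1-t)t^2\,\eta[0,z]+t(1-t)^2\,\eta[x,z].$$

For $\xi>0$, add the identities (3.1) at $(t,\xi)$ and $(t,-\xi)$. The terms containing $\langle Fx,v\rangle$ cancel. By (2.3) and $\kappa\|v\|^2\le r^2/16$, we obtain

$$\frac{9r^2}{16}\big(\phi(t,\xi)+\phi(t,-\xi)\big)\le2t(1-t)q(x,0)+\frac{r^2}{16}\,\xi\int_{-\xi}^{\xi}\eta(tx+\tau v)\,d\tau.\tag{3.3}$$

Finally, we integrate (3.3) over $\Omega\cap\{\xi>0\}$. All integrands are nonnegative Borel functions, so Tonelli's theorem applies.

The left side becomes $\frac9{16}r^2\int_\Omega\phi$. Under the substitution $\xi=\beta t$, the set $\Omega$ is described by $|\beta|<1$ and $0<t<1/(1+|\beta|)$. For $t\ge1/2$ we have $t\,\eta[0,t(x+\beta v)]\ge h_0(\beta)$. The first summand of $\phi$ therefore contributes at least

$$\int_{-1}^1h_0(\beta)\int_{1/2}^{1/(1+|\beta|)}(1-t)t^2\,dt\,d\beta.$$

Since $t^2\ge1/4$, the inner integral is at least

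$$\frac{(1-|\beta|)(1+3|\beta|)}{32(1+|\beta|)^2}\ge\frac{1-|\beta|}{32}.$$

The second summand is treated in the same way after replacing $t$ by $1-t$. Thus $\int_\Omega\phi\ge(I_0+I_1)/32$.

On the right side, $2t(1-t)$ has integral $5/48$. For fixed $t\le1/2$,

$$\begin{aligned}\int_0^t\xi\int_{-\xi}^{\xi}\eta(tx+\tau v)\,d\tau\,d\xi&=\frac{t^3}{2}\int_{-1}^1(1-\beta^2)\,\eta(tx+t\beta v)\,d\beta\\&\le\frac18\int_{-1}^1(1-|\beta|)\,\eta(tx+t\beta v)\,d\beta.\end{aligned}$$

Integration over $t\le1/2$ gives at most $I_0/8$. By symmetry, the range $t\ge1/2$ gives at most $I_1/8$. Altogether,

$$\frac{9r^2}{512}(I_0+I_1)\le\frac5{48}q(x,0)+\frac{4r^2}{512}(I_0+I_1).$$

Since $I_0+I_1$ is finite, (3.2) follows. $\square$

**Theorem 3.2** *Let $r=\|x-p\|>0$ and let $F$ be locally $\kappa$-conditioned on $S(p,2r)$. If $\|w-x\|\le r/(8\sqrt\kappa)$, then*

$$\|Fx-Fw\|\le68\sqrt\kappa\;\frac{q(x,p)+q(w,p)}{r}.\tag{3.4}$$

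*Proof* Replacing $F$ by $F(p+\cdot)-Fp$, we may assume that $p=0$ and $F0=0$. We compare $F$ with its radial average

$$Gz=8\int_0^{1/2}F(tz)\,dt.$$

First, $G$ varies little near $x$. Let $\|u\|\le r/(8\sqrt\kappa)$ and put $v=2u$. For $0\le t\le1/2$, (2.3) gives

$$\|F(t(x+u))-F(tx)\|\le2\kappa t\|u\|\int_0^{1/2}\eta\big(t(x+\beta v)\big)\,d\beta.$$

Here $2t\le1\le2(1-\beta)$. Integrating in $t$ and applying Lemma 3.1, we get

$$\|G(x+u)-Gx\|\le16\kappa\|u\|\cdot\frac{32}{3}\frac{q(x,0)}{r^2}\le22\sqrt\kappa\,\frac{q(x,0)}r.\tag{3.5}$$

Second, $Fx$ is close to $Gx$. Apply (3.1) with $v=u$ and $\xi=t\in(0,1/2]$. Its left side is nonnegative, so division by $t$ yields

$$\langle tFx-F(t(x+u)),u\rangle\le(1-t)q(x,0).$$

Multiplying by $8$ and integrating over $(0,1/2]$ gives

$$\langle Fx-G(x+u),u\rangle\le3q(x,0).$$

If $Fx\ne Gx$, choose $u$ of length $r/(8\sqrt\kappa)$ in the direction of $Fx-Gx$. Together with (3.5), this shows that

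$$\|Fx-Gx\|\le(24+22)\sqrt\kappa\,\frac{q(x,0)}{\|x\|}.\tag{3.6}$$

Finally, (3.6) also holds with $w$ in place of $x$, and $\|w\|\ge7r/8$. Using (3.5) with $u=w-x$, we conclude that

$$\|Fx-Fw\|\le\frac{\sqrt\kappa}{r}\Big((46+22)\,q(x,0)+\frac87\cdot46\,q(w,0)\Big),$$

which implies (3.4). $\square$

*Remark 3.3* The angle condition with $\delta=1/\kappa$ gives (3.4) only with a factor of order $\kappa$. The order $\sqrt\kappa$ is best possible. Indeed, let $J$ be the rotation of $\mathbb R^2$ by a right angle and let $F=I+\sqrt{\kappa^2-1}\,J$. If $\|w-x\|=r/(8\sqrt\kappa)$, then $\|Fx-Fw\|=\sqrt\kappa\,r/8$, whereas $q(x,p)+q(w,p)\le3r^2$.

## 4 The self-adaptive algorithm

In this section $F:\mathcal H\to\mathcal H$ is strictly monotone and $VI(C,F)$ has a solution $x^*$. The algorithm is built from a step and a test.

**The step $T_\rho$.** Given $x\in C$ and $\rho>0$, put $D=C\cap S(x,\rho)$ and compute

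$$y\in\operatorname*{argmin}_{u\in D}\langle Fx,u\rangle,\qquad w=2y-x.\tag{4.1}$$

If $y=x$, then $x=x^*$ and we set $T_\rho x=x$. Otherwise $Fw\ne Fx$, and we set

$$\mu=\frac{\rho}{32\|Fw-Fx\|},\qquad T_\rho x=P_D\big(x-\mu(Fx+Fw)\big).\tag{4.2}$$

**The test.** A pair $(a,s)$ with $a\in C$ and $s>0$ represents the guess $\|a-x^*\|\le s$. We call the pair *valid* if the guess is true. To test it with integer length $M\ge16$, put $\rho=4s/\sqrt M$ and compute

$$z_0=a,\qquad z_{k+1}=T_\rho z_k,\quad0\le k<M.$$

The test *fails* as soon as $\|z_k-a\|>3s$ for some $k\le M$. Otherwise it *succeeds* and returns the pair $(z_M,s/2)$.

**Algorithm 4.1** (Self-adaptive algorithm)

*Step 1.* Take any $x_0\in C$ and $s_0>0$. Set $d_0=1$ and $n=0$.

*Step 2.* Put $M_n=2^{n+4}$ and test $(x_n,s_n)$ with length $M_n$.

- If the test succeeds, put $d=d_n$.
- If it fails, put $d=1$ and test $(x_0,2^js_0)$ with length $M_n$ for $j=0,1,\dots$ until a test succeeds.

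Let $(a,s)$ be the pair returned by the successful test.

*Step 3.* Starting from $(a,s)$, run $d$ tests of length $M_n/d$ and then one test of length $M_n$, each on the pair returned by the preceding test.

- If all succeed, let $(x_{n+1},s_{n+1})$ be the last pair returned and put $d_{n+1}=2d$.
- At the first failure, abandon these tests and put $(x_{n+1},s_{n+1})=(a,s)$ and $d_{n+1}=d$.

Increase $n$ by one and go to Step 2.

*Remark 4.2*

(1) By induction, $d$ is a power of two not exceeding $2^n$. Thus all test lengths are integers not smaller than $16$. A step uses at most two evaluations of $F$, and only a fixed number of vectors is stored.

(2) We assume that (4.1) and (4.2) are solved exactly. Both reduce to a scalar search involving $P_C$ and no further values of $F$. Let $\pi(\lambda)=P_C(x-\lambda g)$. For $g=Fx$, one can take $y=\pi(\lambda)$ with $\|\pi(\lambda)-x\|=\rho$; if no such $\lambda$ exists, one takes a weak cluster point of $\pi(\lambda)$ as $\lambda\to\infty$. For $g=Fx+Fw$, we have $T_\rho x=\pi(\mu)$ if this point lies in $D$. Otherwise $T_\rho x=\pi(\lambda)$, where $\lambda<\mu$ and $\|\pi(\lambda)-x\|=\rho$.

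(3) Several ingredients have precedents. Secant step sizes appear in [8], evaluation at a reflected point in [13], and local linear minimization in [4]. The decrease of the squared distance by $\rho^2$ is familiar from ball-constrained minimization [7], and geometrically decreasing step lengths go back to [5, 21].

For the analysis, but not for the algorithm, we put

$$\Lambda=1300\sqrt\kappa,\qquad N=64(\Lambda+1)^2=O(\kappa).\tag{4.3}$$

**Lemma 4.3** *Let $x\in C$ and $z=T_\rho x$. Let $p$ solve $VI(C',F)$, where $C'$ is closed and convex and $C\cap S(x,\rho)\subseteq C'\subseteq C$. Put $r=\|x-p\|$.*

- (i) *We always have $\|z-p\|^2\le r^2+\frac3{16}\rho^2$.*
- (ii) *If $r\ge\Lambda\rho$ and $F$ is locally $\kappa$-conditioned on $S(p,2r)$, then $\|z-p\|^2\le r^2-\rho^2$.*

*Proof* If $y=x$, then $z=x=p$ and there is nothing to prove. Otherwise put $g=Fx+Fw$ and $Q=q(x,p)+q(w,p)\ge0$. Since $x+w=2y$,

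$$\langle g,z-p\rangle=Q+2\langle Fp,y-p\rangle+2\langle Fx,z-y\rangle+\langle Fw-Fx,z-w\rangle.$$

The second term is nonnegative because $y\in C'$, and the third is nonnegative by (4.1). Also $\|z-w\|\le3\rho$. Hence

$$\mu\langle g,z-p\rangle\ge\mu Q-\tfrac3{32}\rho^2.\tag{4.4}$$

We use the identity

$$\|z-p\|^2=r^2-\|z-x\|^2+2\langle x-z,p-z\rangle\tag{4.5}$$

and distinguish two cases.

Suppose first that $\langle x-\mu g-z,p-z\rangle>0$. For $0<t\le1$, the point $z+t(p-z)$ belongs to $C$, but by (2.1) it does not belong to $D$. Thus

$$\|z-x+t(p-z)\|>\rho\ge\|z-x\|.$$

Letting $t\downarrow0$ gives $\|z-x\|=\rho$ and $\langle x-z,p-z\rangle\le0$. By (4.5), $\|z-p\|^2\le r^2-\rho^2$, and both assertions hold.

Suppose now that $\langle x-\mu g-z,p-z\rangle\le0$. Then (4.4) and (4.5) give

$$\|z-p\|^2\le r^2+\tfrac3{16}\rho^2-2\mu Q,$$

which proves (i). Under the assumptions of (ii), $\|w-x\|\le2\rho\le r/(8\sqrt\kappa)$. Theorem 3.2 yields

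$$2\mu Q=\frac{\rho Q}{16\|Fw-Fx\|}\ge\frac{\rho r}{1088\sqrt\kappa}\ge\frac{19}{16}\rho^2.$$

This proves (ii). $\square$

The next lemma says that a failed test always refutes the guess, while a sufficiently long successful test produces a valid pair.

**Lemma 4.4** *Consider a test of $(a,s)$ with length $M$.*

- (i) *If $(a,s)$ is valid, the test succeeds.*
- (ii) *If the test succeeds, $M\ge N$, and $F$ is locally $\kappa$-conditioned on $S(a,18s)$, then the returned pair is valid, whether or not $(a,s)$ was valid.*

*Proof* (i) By Lemma 4.3(i) with $p=x^*$,

$$\|z_k-x^*\|^2\le s^2+\tfrac3{16}M\rho^2=4s^2.$$

Hence $\|z_k-a\|\le3s$ for all $k\le M$.

(ii) Put $C'=C\cap S(a,4s)$. By Lemma 2.1, $VI(C',F)$ has a solution $p$. Since the test succeeds and $\rho\le s$, we have $C\cap S(z_k,\rho)\subseteq C'$ for every $k$. Moreover, $r_k=\|z_k-p\|\le7s$, so $S(p,2r_k)\subseteq S(a,18s)$.

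By Lemma 4.3(ii), $r_{k+1}^2\le r_k^2-\rho^2$ whenever $r_k\ge\Lambda\rho$. As $r_0^2\le16s^2=M\rho^2$, there is some $k\le M$ with $r_k<\Lambda\rho$. A step changes the distance to $p$ by at most $\rho$, and decreases it whenever it is at least $\Lambda\rho$. Consequently,

$$r_M\le(\Lambda+1)\rho=\frac{4(\Lambda+1)s}{\sqrt M}\le\frac s2.$$

It follows that $\|p-a\|\le7s/2<4s$. Therefore $p$ solves $VI(C,F)$, so $p=x^*$ and $(z_M,s/2)$ is valid. $\square$

We can now prove the main result.

**Theorem 4.5** *Let $F:\mathcal H\to\mathcal H$ be strictly monotone and let $x^*$ solve $VI(C,F)$. Put $R=\max\{s_0,\|x_0-x^*\|\}$, assume that $F$ is locally $\kappa$-conditioned on $S(x_0,36R)$, and let $N=O(\kappa)$ be given by (4.3). Then Algorithm 4.1 is well defined, $x_n\to x^*$ strongly, and*

$$\|x_n-x^*\|\le s_n\le4R\cdot2^{-M_n/(2N)}\quad\text{whenever }M_n\ge2N.\tag{4.6}$$

*For every $\varepsilon\in(0,R]$, there is an index $n$ such that $\|x_m-x^*\|\le\varepsilon$ for all $m\ge n$, and $x_n$ is computed with at most*

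$$24N\log_2\frac{4R}\varepsilon+8N\log_2\frac{4R}{s_0}\tag{4.7}$$

*evaluations of $F$.*

*Proof* First, we locate all tested pairs. By Lemma 4.4(i), the search over $j$ in Step 2 ends no later than the first $j$ with $2^js_0\ge R$. It thus involves at most $\log_2(4R/s_0)$ tests, all with radius at most $2R$.

Every tested pair $(a,s)$ descends from a pair $(x_0,\bar s)$ with $\bar s\le2R$ through a possibly empty chain of successful tests. Each of these tests moves the center by at most three times the radius and then halves the radius. Hence $\|a-x_0\|\le6(\bar s-s)$, and

$$S(a,18s)\subseteq S(x_0,18\bar s)\subseteq S(x_0,36R).$$

Lemma 4.4(ii) therefore applies to every successful test of length at least $N$.

Second, we show by induction that

$$s_n\le4R\cdot2^{-d_n}.\tag{4.8}$$

This holds for $n=0$. After Step 2 we have $s\le4R\cdot2^{-d}$, either by the induction hypothesis or because $d=1$ and $s\le R$. Step 3 either keeps $s$ and $d$, or multiplies $s$ by $2^{-d-1}$ and doubles $d$. This proves (4.8).

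Third, let $n_*$ be the first index with $M_{n_*}\ge N$, so that $M_{n_*}<2N$. For $n\ge n_*$, both $(a,s)$ and $(x_{n+1},s_{n+1})$ are returned by tests of length $M_n$ and are therefore valid. In particular, for $n>n_*$ the first test of Step 2 succeeds and $d=d_n$.

If $n\ge n_*$ and $M_n/d\ge N$, repeated use of Lemma 4.4 shows that every test in Step 3 succeeds. So for $n\ge n_*$ there are only two possibilities:

$$\frac{M_{n+1}}{d_{n+1}}=\frac{M_n}d,\qquad\text{or}\qquad\frac{M_{n+1}}{d_{n+1}}=\frac{2M_n}d<2N.$$

Starting from $M_{n_*}<2N$, we obtain $M_n/d_n<2N$ for all $n>n_*$. Since $n>n_*$ is equivalent to $M_n\ge2N$, (4.8) now gives (4.6), and hence strong convergence.

Finally, we count evaluations. Apart from the search over $j$, iteration $m$ uses at most $3M_m$ steps. That search occurs only for $m\le n_*$. The number of evaluations needed to compute $x_n$ is thus at most

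$$6\sum_{m<n}M_m+2\log_2\frac{4R}{s_0}\sum_{m\le n_*}M_m\le6M_n+8N\log_2\frac{4R}{s_0}.$$

Let $n$ be the first index with $M_n\ge2N\log_2(4R/\varepsilon)$. By (4.6), $\|x_m-x^*\|\le\varepsilon$ for all $m\ge n$. By minimality, $M_n<4N\log_2(4R/\varepsilon)$, which gives (4.7). $\square$

The first inequality in (4.6) is an a posteriori estimate whose right side is computed by the algorithm. The index from which it is guaranteed depends on $\kappa$, so using it as a stopping certificate requires an upper bound on $\kappa$.

**Corollary 4.6** *Let $F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and Lipschitz continuous on bounded sets. Let $L_U$ be its Lipschitz constant on $U=S(x_0,36R)$. Then the conclusions of Theorem 4.5 hold with $\kappa=L_U/\eta$. If $F$ is continuously differentiable, they hold with*

$$\kappa=\sup_{x\in U}\frac{\|F'(x)\|}{\eta(x)}\le\frac{L_U}\eta.$$

*Proof* A strongly monotone, boundedly Lipschitz variational inequality has a solution [9]. Apply Lemma 2.3. $\square$

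**Corollary 4.7** *Let $F:\mathcal H\to\mathcal H$ be strictly monotone and continuous on segments, let it satisfy (1.5) with $\delta\in(0,1]$, and let $VI(C,F)$ have a solution. Then the conclusions of Theorem 4.5 hold with $\kappa=\delta^{-2}$.*

*Proof* Local conditioning was used only for continuity on segments and for (3.4). If $\|w-x\|\le r/8$, where $r=\|x-p\|>0$, then

$$\|Fx-Fw\|\le\|Fx-Fp\|+\|Fw-Fp\|\le\frac8{7\delta}\,\frac{q(x,p)+q(w,p)}r.$$

This implies (3.4) with $\kappa=\delta^{-2}$. $\square$

The orders $\kappa\log(1/\varepsilon)$ and $\delta^{-2}\log(1/\varepsilon)$ are both optimal. This follows from the classical resisting-oracle construction [15, 23], which we include for completeness.

**Proposition 4.8** *Let $C=\mathcal H$ be infinite-dimensional, and let $x_0=0$, $R>0$, $\kappa>1$ and $0<\delta<1$. Consider a deterministic method that returns a point $\hat x$ after $n$ evaluations. In each of the following cases there is a strictly monotone, continuous affine operator $F$ with $\|x^*\|=R$ and the stated properties.*

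- (i) *$F$ is locally $\kappa$-conditioned on $\mathcal H$, and $\|\hat x-x^*\|\ge R\big(\frac{\kappa-1}{\kappa+1}\big)^{n+1}$.*
- (ii) *$F$ satisfies (1.5), and $\|\hat x-x^*\|\ge R(1-\delta^2)^{n+1}$.*

*Proof* For an orthonormal sequence $(e_i)_{i\ge1}$, let $Ve_i=e_{i+1}$, with $V=0$ on the orthogonal complement of the sequence.

In case (i), put

$$\theta=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad A=I+\frac{\sqrt{\kappa^2-1}}2\,(V^*-V).$$

Then $\langle Au,u\rangle=\|u\|^2$ and $\|A\|\le\kappa$.

In case (ii), put $\theta=\sqrt{1-\delta^2}$ and $A=I-\theta V$. Then $\|u-Au\|\le\theta\|u\|$, so

$$2\langle Au,u\rangle\ge\|Au\|^2+\delta^2\|u\|^2\ge2\delta\|Au\|\|u\|.$$

In both cases, let $x^*$ be the positive multiple of $\sum_i\theta^ie_i$ with norm $R$, and put $Fx=A(x-x^*)$. Direct calculation gives $Ax^*=ce_1$, where $c$ does not depend on the choice of the sequence.

We construct the sequence while the method runs, starting with any unit vector $e_1$. At the $k$th query $u_k$, choose $e_{2k}$ so that $u_k\in\operatorname{span}\{e_1,\dots,e_{2k}\}$, and then choose $e_{2k+1}$, preserving orthonormality. These vectors determine $Fu_k$. Treat $\hat x$ as query number $n+1$ and complete the sequence arbitrarily. Then $\hat x\in\operatorname{span}\{e_1,\dots,e_{2n+2}\}$, and the distance from $x^*$ to this subspace is $R\theta^{2n+2}$. $\square$

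## 5 Examples

Both examples are analytic; we report no numerical experiments. For $\alpha>0$, the operator $x\mapsto\|x\|^{\alpha-1}x$, with value $0$ at the origin, is continuous. Its derivative at $x\ne0$ multiplies vectors parallel to $x$ by $\alpha\|x\|^{\alpha-1}$ and vectors orthogonal to $x$ by $\|x\|^{\alpha-1}$. By Lemma 2.3, it and its translates are locally $\max\{\alpha,1/\alpha\}$-conditioned, which proves the assertion following (1.4). For $\alpha>1$, this operator is not strongly monotone on any neighborhood of its zero.

*Example 1* Let $C=\mathcal H$ and $Fx=(1+\|x\|^2)x$. This operator is strongly monotone, boundedly Lipschitz and locally $3$-conditioned, and $x^*=0$. Take $x_0=Re$ with $\|e\|=1$ and $R\ge2$.

The algorithm of [8] produces points $t_ne$ with $t_1=-R^3$. Its first secant slope is

$$\ell=1+R^2-R^4+R^6\ge R^6/2.$$

The next step size is $1/\ell$, which gives $t_2=R-R(1+R^2)/\ell$, and all later step sizes are at most $1/\ell$. Since $(1+R^2)/\ell\le4R^{-4}$, induction yields

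$$R\ge t_n\ge R(1-4R^{-4})^{n-1},\quad n\ge2.$$

It therefore needs at least $R^4/8$ iterations to halve the initial error. Algorithm 4.1 with $s_0=1$ reaches any accuracy $\varepsilon\le1$ with $O(\log(R/\varepsilon))$ evaluations.

*Example 2* Let $\mathcal H=\mathbb R^2$ and $\kappa\ge2$, let $J$ be as in Remark 3.3, and put

$$Fx=\big(I+\sqrt{\kappa^2-1}\,J\big)x+b+\|x-a\|^{-1/2}(x-a).$$

This operator is locally $\kappa$-conditioned. If $a\ne x^*$, then $\|F'(x)\|\to\infty$ as $x\to a$, while $q(x,x^*)/\|x-x^*\|^2$ stays bounded. The quotient used in the standard extragradient analysis is thus unbounded.

Far from $a$, the derivative approaches the linear part, so (1.5) fails for every $\delta>1/\kappa$. The guarantee obtained from the angle condition has order $\kappa^2\log(1/\varepsilon)$. Theorem 4.5 gives order $\kappa\log(1/\varepsilon)$ for every feasible set $C$.

## 6 Conclusions

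For solvable variational inequalities with a strictly monotone operator defined on the whole Hilbert space, the optimal dimension-free deterministic complexity has order $\kappa\log(1/\varepsilon)$, where $\kappa$ bounds the local condition number on a sufficiently large ball. One self-adaptive algorithm attains this order without knowing $\kappa$ or the distance to the solution. The same algorithm has the optimal order under the angle condition alone, subject to the assumptions of Corollary 4.7.

Our absolute constants are large and have not been optimized, and the bounds count evaluations of $F$ rather than projections. Two questions remain open here: whether the order $\kappa$ persists when $F$ is given only on $C$, and whether it improves to $\sqrt\kappa$ when $F$ is a gradient.
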